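# Reversible Mini-batch MCMC: Optimal Temperature and the Earthmover Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Wang and Wong showed that a Metropolis-Hastings chain can read only $m$ of $n$ observations per step and remain exactly reversible, at the price of targeting a tempered posterior. We determine how low the temperature of such a scheme can be. For large $m$ the answer is $\Gamma n/m$, up to universal constants, where $\Gamma$ measures how well the log likelihood factors through $\ell_1$. Over Lipschitz log likelihoods, the worst case of $\Gamma$ is the $\ell_1$-distortion of the earthmover distance on the proposal graph. The lower bound combines Kolmogorov's cycle criterion with unique factorization of polynomials. On a $d$-dimensional grid of side $N$, at temperature $n/c$, the optimal batch size for a chain with good acceptance probabilities is of order $c^2+cd\log N$, although an expected size of order $c^2$ suffices for Poisson batches. We also give a rapidly mixing model in which reversible chains need batches of order $d/\log^2 d$, while a non-reversible chain needs only $O(\log d)$.

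## 1 Introduction

A Metropolis-Hastings (MH) step evaluates the likelihood of all $n$ observations, which is expensive when $n$ is large. Mini-batch methods evaluate only a random subsample. The difficulty is to keep detailed balance, which is usually what identifies the stationary distribution.

Earlier work has mostly taken one of two routes. The first gives up detailed balance and approximates the MH test [1, 8]. The second keeps it by letting the batch size be random and unbounded, typically Poisson [17, 18]. To compare costs, suppose the target has temperature $T=n/c$ and one move changes the log likelihood of each observation by at most 1. Zhang, Cooper and De Sa [18] gave an exact reversible chain with expected batch size $O(c^2+c)$ that keeps a constant fraction of the spectral gap. They also proved this order optimal among exact stateless tests. Their lower bound comes from a two-state example and does not involve the dimension. Johndrow, Pillai and Smith [6] proved limits of another kind, on the total cost of subsampling chains.

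Wu, Wang and Wong [16], building on [10], took a third route. Their algorithm, MH with batch tempering (MHBT), has a fixed batch size $m$ and is exactly reversible, and its stationary distribution approximates a tempered posterior. In dimension $d$ their guarantee requires $m\gg dc^{2+\alpha}\log c$ for some $\alpha>0$. We ask how far this can be improved by any scheme that keeps both a fixed batch size and exact reversibility.

The two requirements together turn out to be rigid. A fixed batch size makes each transition probability a polynomial in the empirical distribution, as is familiar from Bernoulli factories [11]. Reversibility forces the irreducible factors of these polynomials to cancel around every cycle. The multiplicities of the factors then define a Lipschitz map from the parameter space into $\ell_1$, and the log stationary density depends on the data only through linear functionals of this map. So an accurate chain with small batches yields a good embedding of the earthmover distance into $\ell_1$. Such embeddings are known not to exist [4, 5, 7, 12].

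We prove this lower bound for every model and proposal graph, together with constructions that match it. On grids the optimal fixed batch size is of order $c^2+cd\log N$. Thus the dimension need not multiply $c^2$, but linear growth in $d$ cannot be avoided. To our knowledge, this is the first lower bound that separates fixed from random batch sizes, or reversible from non-reversible mini-batch chains, by a factor growing with the dimension.

Section 2 defines the class of algorithms and states the general bounds. Section 3 applies them to grids, logistic regression and a rapidly mixing parity model. All proofs are in the appendices.

## 2 Methods

We first isolate the property shared by MHBT and other reversible mini-batch chains. We then find the lowest temperature it allows, and give a construction with high acceptance probability. Throughout, $C$ denotes a universal positive constant that may change between appearances, and $\asymp$ denotes equality up to such constants. Cost is measured in observations read.

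### 2.1 Reversible chains with a fixed batch size

Let $G$ be a finite connected graph on the parameter space $\Theta$. Its edges $\theta\sim\theta'$ are the available moves. A *model* consists of a finite set $\mathcal X$ of possible observations and a log likelihood, or negative loss, $\ell_x:\Theta\to\mathbb R$ for each $x\in\mathcal X$. For a dataset $\mathbf x\in\mathcal X^n$ with empirical distribution $P$, put
$$
\mu_{\mathbf x}(\theta)=\frac1n\sum_{i=1}^n\ell_{x_i}(\theta),\qquad \pi_{\mathbf x}(\theta)\propto e^{c\mu_{\mathbf x}(\theta)} .
$$
This is the posterior under a flat prior at temperature $T=n/c$. The model is *1-Lipschitz* if $|\ell_x(\theta)-\ell_x(\theta')|\le1$ whenever $\theta\sim\theta'$. On a grid, this is Assumption 2 of [16] with constant 1.

A *batch average of order $m$* is a function $A(\mathbf x)=\mathbb E\,a(x_{i_1},\dots,x_{i_m})$, where $a\ge0$ and the indices are drawn uniformly without replacement. Sampling with replacement is a special case, since it can be simulated from such a batch.

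**Definition.** A family of distributions $(\tilde\pi_{\mathbf x})_{\mathbf x\in\mathcal X^n}$ on $\Theta$ is *$m$-balanced* if, for all $\theta\sim\theta'$, there are batch averages $A_{\theta\theta'}$ of order $m$, positive on every dataset, such that
$$
\tilde\pi_{\mathbf x}(\theta)A_{\theta\theta'}(\mathbf x)=\tilde\pi_{\mathbf x}(\theta')A_{\theta'\theta}(\mathbf x)\qquad\text{for all }\mathbf x. \tag{1}
$$

The stationary distributions of the following algorithms are $m$-balanced.

1. **Reversible chains with batch size $m$.** By this we mean chains on $\Theta$ that read at most $m$ freshly sampled observations per step and, on every dataset, are reversible and can cross every edge of $G$. Take $A_{\theta\theta'}$ to be the transition probability. Both the proposal and the test may depend on the batch in any way, and moves outside $G$ are allowed.
2. **MHBT with any proposal.** Its stationary marginal at $\theta$ is proportional to the batch average of $\exp\{(c/m)\sum_k\ell_{x_{i_k}}(\theta)\}$. Take $A_{\theta\theta'}$ to be this average at $\theta'$. The same holds when the exponential is replaced by any positive function of $\theta$ and the batch, such as a bias-corrected likelihood estimate.

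We measure accuracy by
$$
\operatorname{err}(\tilde\pi)=\max_{\mathbf x,\theta}\left|\log\frac{\tilde\pi_{\mathbf x}(\theta)}{\pi_{\mathbf x}(\theta)}\right| .
$$
Uniform control in $\theta$ is what the proofs in [16] establish, and it is how they preserve local optima. Our criterion is also uniform in the dataset, whereas theirs holds with high probability. The KL divergence is treated in Section 3.2.

### 2.2 The lowest attainable temperature

For a map $\Phi$ from $\Theta$ to a finite-dimensional $\ell_1$ space, let $\operatorname{Lip}(\Phi)=\max_{\theta\sim\theta'}\|\Phi(\theta)-\Phi(\theta')\|_1$. Define $\Gamma$ as the infimum of $\operatorname{Lip}(\Phi)$ over all representations
$$
\ell_x(\theta)=\langle\Phi(\theta),g(x)\rangle+\phi(\theta)+\beta(x),\qquad \|g(x)\|_\infty\le1 . \tag{2}
$$
The lower bound assumes that the batch is a small enough fraction of the data.

**Assumption 1.** We have $n\ge\rho m$ for some $\rho\ge8$ such that every closed walk in $G$ is, as a flow, an integer combination of closed walks of length at most $\rho$.

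One can take $\rho=8$ for grids, hypercubes, trees and complete graphs, and $\rho=\max\{8,\,2\operatorname{diam}(G)+1\}$ in general.

**Theorem 1.** Under Assumption 1, every $m$-balanced family satisfies
$$
\operatorname{err}(\tilde\pi)\ \ge\ \frac{c\,\Gamma}{24}-2m .
$$

**Theorem 2.** For every model, $c>0$ and $\epsilon\in(0,1]$, there is a reversible chain with error at most $\epsilon$ and batch size at most $4c\Gamma+C_G\log(2/\epsilon)$. The constant $C_G$ depends only on $G$.

For fixed $\epsilon$ and large $m$, the lowest attainable temperature is therefore $T\asymp\Gamma n/m$.

To interpret $\Gamma$, consider the *full Lipschitz model*. Here $\mathcal X$ is the set of integer-valued 1-Lipschitz functions vanishing at a fixed vertex, and $\ell_x=x$. It becomes a normalized likelihood if we set $p(x\mid\theta)=\delta e^{x(\theta)}$ for small $\delta$ and add one outcome carrying the remaining mass.

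For a signed measure $\nu$ on $\Theta$ of total mass zero, write $\nu(f)=\sum_\theta\nu(\theta)f(\theta)$, and let $\|\nu\|_{\rm TC}$ be its earthmover, or transportation cost, norm. The set $\mathcal X$ contains the extreme points of the Lipschitz ball, so Kantorovich duality gives $\|\nu\|_{\rm TC}=\max_x\nu(x)$. Applying (2) to $2x=\ell_x-\ell_{-x}$ yields
$$
\|\nu\|_{\rm TC}\le\|\nu(\Phi)\|_1\le\operatorname{Lip}(\Phi)\,\|\nu\|_{\rm TC}.
$$
Conversely, if the first inequality holds for all $\nu$, the Hahn-Banach theorem gives (2) for every 1-Lipschitz function. Hence, for this model, $\Gamma$ is the least distortion of a linear embedding of the earthmover norm into $\ell_1$. No 1-Lipschitz model has a larger $\Gamma$.

**Remark 1.**

1. For 1-Lipschitz models, $\Gamma\le1$ on a tree and $\Gamma\le C\log|\Theta|$ on any graph [3]. The cost of reversibility comes from cycles.
2. The proof of Theorem 1 does not use normalization. It therefore applies to any finite subset of a continuous parameter space, provided the densities satisfy (1) pointwise.
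3. On a complete graph, (2) shows that $\Gamma$ is at least half the largest oscillation of $\ell_x-\ell_{x'}$ over all of $\Theta$. Suppose a reversible chain has an everywhere positive transition density, as is usual with Gaussian proposals. Then it obeys a lower bound on the temperature that no reduction of the step size removes.

### 2.3 A reversible chain with high acceptance probability

The chain of Theorem 2 may accept rarely, and $C_G$ is large. Both defects disappear when the features in (2) are integer-valued and few of them change in one move.

Fix a symmetric proposal that moves along the edges of $G$ and gives each edge positive probability. Call a mini-batch MH chain *efficient* if, on every dataset, it accepts each proposal with probability at least $\frac18\min\{1,\pi_{\mathbf x}(\theta')/\pi_{\mathbf x}(\theta)\}$. By comparison of Dirichlet forms, an efficient reversible chain with error at most 1 keeps a constant fraction of the spectral gap of full-data MH.

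**Assumption 2.** The model is 1-Lipschitz, and $\ell_x(\theta)=\sum_jk_j(\theta)g_j(x)+\beta(x)$ with integer-valued $k_j$. For some $w,J\ge1$, we have $|g_j|\le w$ and $\sum_j|k_j(\theta)-k_j(\theta')|\le J$ whenever $\theta\sim\theta'$.

**Theorem 3.** Under Assumption 2, for every $c>0$ and $\epsilon\in(0,1]$ there is an efficient reversible chain with error at most $\epsilon$ and batch size
$$
m\le C\Big(c^2+cJw+J\log\frac{2J\operatorname{diam}(G)}{\epsilon}\Big).
$$

The construction starts from the Poisson test of [18]. Truncating that test directly would break detailed balance. We instead replace the target by a product of polynomials, one for each feature, and then truncate only a factor shared by the forward and reverse moves. The details are in Appendix B.

## 3 Examples

### 3.1 Lipschitz log likelihoods on a grid

Let $G$ be the nearest-neighbor graph on $\{0,\dots,N-1\}^d$, with $d,N\ge2$. Gartland, Ostrovskii, Rabani and Young [5, Theorem 1.1] proved that every embedding of its earthmover norm into $L_1$ has distortion at least $d\log N/C$. The case $N=2$ is due to Khot and Naor [7]. The case $d=2$ is due to Gartland and Ostrovskii [4], improving on [12].

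**Theorem 4.** Let $c\ge1$ and $\epsilon\in(0,1]$ satisfy $cd\ge\log(N/\epsilon)$. Put $m_*=c^2+cd\log N$, and let $n\ge m_*$.

- (a) Every 1-Lipschitz model has an efficient reversible chain with error at most $\epsilon$ and batch size at most $Cm_*$.
- (b) In the full Lipschitz model, every $m$-balanced family with error at most 1 has $m\ge cd\log N/C$. Every efficient reversible chain with error at most 1 has $m\ge m_*/C$.

**Remark 2.**

1. For constant $c$, the expected batch size in [18] is bounded. Requiring a fixed batch size multiplies the cost by $d\log N$.
2. The guarantee in [16] also uses a bound on how much $\ell_x(\theta)$ varies with $x$. That bound grows with $d$ and $N$ here. Theorem 4 describes what their Lipschitz assumption alone allows.

### 3.2 Models with binary parameters

Now let $\Theta=\{\pm1\}^d$ with single-coordinate moves, and let $d$ be large. Growth with the dimension already appears in a standard model.

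**Proposition 5.** For logistic regression with $x\in\{\pm1\}^d$ and $\ell_x(\theta)=-\log(1+e^{-\langle\theta,x\rangle/2})$, we have $\Gamma\asymp\sqrt d$.

Here the label is absorbed into $x$, and the model is 1-Lipschitz.

The next example shows that the obstruction is reversibility itself, and that it persists when every target mixes rapidly. Put $r=\lceil\log_2d\rceil$ and $K=\lfloor d/(8r)\rfloor$. An observation lists at most $K$ disjoint blocks $B$ of $r$ coordinates, each with a noisy report $y_B\in\{\pm1\}$ of the parity $\chi_B(\theta)=\prod_{i\in B}\theta_i$. If each report is correct with probability $e/(1+e)$, then up to a constant
$$
\ell_x(\theta)=\frac12\sum_By_B\chi_B(\theta).
$$
This *parity model* is 1-Lipschitz.

**Theorem 6.** In the parity model, let $c=1/r$ and $n\ge d$.

- (a) For each $\epsilon\in(0,1]$ there is a chain with single-coordinate moves, batch size $O(\log(d/\epsilon))$, error at most $\epsilon$, and mixing time $O(d\log d)$ on every dataset.
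- (b) The least $m$ for which an $m$-balanced family has error at most 1 is of order $d/\log^2d$. An efficient reversible chain attains this order.
- (c) If an $m$-balanced family has $D_{KL}(\pi_{\mathbf x}\|\tilde\pi_{\mathbf x})\le1/32$ on every dataset, then $m\ge d^{1/4}/(C\log d)$.
- (d) If a reversible chain with batch size $m$ moves to each neighbor with probability at least $d^{-2}$ on every dataset, then
$$
\max_{\mathbf x}D_{KL}(\pi_{\mathbf x}\|\tilde\pi_{\mathbf x})\ge\frac{d}{C\log^3d}-Cm\log d .
$$

Reversibility thus increases the necessary batch size exponentially, under the uniform criterion and under the KL criterion of [16].

## 4 Conclusion

For a fixed batch size, exact reversibility limits the temperature to order $\Gamma n/m$, and this limit is attained for large $m$. On grids, the optimal batch size with good acceptance probabilities is of order $c^2+cd\log N$.

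The lower bounds do not cover unbounded batches, control variates computed from the full data, or arbitrary persistent auxiliary variables. They also need exact balance, since the chain of Theorem 6(a) is a small perturbation of a reversible one. Under the KL criterion, we have not determined the best exponent of $d$ for general $m$-balanced families in the parity model. It lies between $1/4$ and $1$.

## Appendix A. Proofs of the main theorems

We begin with two lemmas. Write $(s)_k=s(s-1)\cdots(s-k+1)$.

Fix $x_0\in\mathcal X$. Describe a dataset by its counts $(s_x)_{x\ne x_0}$, so that $s_{x_0}=n-\sum_{x\ne x_0}s_x$. A given ordered batch with $m_x$ copies of each $x$ has probability $\prod_x(s_x)_{m_x}/(n)_m$. Every batch average of order $m$ is therefore a polynomial of degree at most $m$ in the counts.

**Lemma 7.** Let $\tilde\pi$ be $m$-balanced, and let Assumption 1 hold. Let $Q_1,Q_2,\dots$ be the irreducible real factors, distinct up to scaling, of the polynomials $A_{\theta\theta'}$. There is a map $\Psi$ with $\operatorname{Lip}(\Psi)\le2m$ such that, for any two datasets,
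$$
\log\frac{\tilde\pi_{\mathbf x'}(\theta)}{\tilde\pi_{\mathbf x}(\theta)}
=\sum_j\frac{\Psi_j(\theta)}{\deg Q_j}\log\left|\frac{Q_j(\mathbf x')}{Q_j(\mathbf x)}\right|+\text{a term free of }\theta . \tag{3}
$$

*Proof.* Multiplying (1) around a closed walk $\theta_0,\dots,\theta_l=\theta_0$ gives Kolmogorov's identity
$$
\prod_iA_{\theta_i\theta_{i+1}}=\prod_iA_{\theta_{i+1}\theta_i}
$$
on every dataset. If $l\le\rho$, both sides have degree at most $n$. A polynomial of degree at most $n$ that vanishes at all nonnegative integer vectors with sum at most $n$ is zero, by Newton's interpolation formula. So for $l\le\rho$ the identity holds between polynomials.

Let $v_j(A)$ be the multiplicity of $Q_j$ in $A$. By unique factorization, the antisymmetric edge function $v_j(A_{\theta\theta'})-v_j(A_{\theta'\theta})$ sums to zero around closed walks of length at most $\rho$. By Assumption 1 it sums to zero around all closed walks. It therefore equals $k_j(\theta')-k_j(\theta)$ for some $k_j:\Theta\to\mathbb Z$.

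Put $\Psi_j=k_j\deg Q_j$. Then
$$
\|\Psi(\theta')-\Psi(\theta)\|_1\le\deg A_{\theta\theta'}+\deg A_{\theta'\theta}\le2m .
$$
No $Q_j$ vanishes at a dataset, because it divides a polynomial that is positive there. By (1), the ratio $\tilde\pi_{\mathbf x}(\theta')/\tilde\pi_{\mathbf x}(\theta)$ equals $\prod_j|Q_j(\mathbf x)|^{k_j(\theta')-k_j(\theta)}$ times a factor free of $\mathbf x$. The left side of (3) and the sum on its right therefore have the same increments along every edge. Since $G$ is connected, (3) follows. ∎

For $x\ne x_0$, let $\mathbf x(s)$ consist of $s$ copies of $x$ and $n-s$ copies of $x_0$. On this line a batch average takes the form
$$
A(s)=\sum_{i=0}^ma_i\binom mi\frac{(s)_i(n-s)_{m-i}}{(n)_m},\qquad a_i\ge0 . \tag{4}
$$
The restriction of $Q_j$ is a nonzero polynomial in $s$ with at most $\deg Q_j$ roots. Each of these is a root of some restricted $A_{\theta\theta'}$.

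**Lemma 8.** Let $n\ge8m$, and let $z$ be a complex root of a nonzero polynomial of the form (4).

- (i) The distance from $z$ to $[n/4,3n/4]$ exceeds $n/(8m)$.
- (ii) If all $a_i\le1$ and $A(0),A(n)\ge\kappa>0$, then $|z|$ and $|n-z|$ exceed $\kappa n/(8m)$.

*Proof.* (i) Suppose not. For $0\le i<m$, each factor $z-i$ or $n-z-i$ is within $n/(8m)$ of a real number greater than $n/8$. Its argument is then less than $\arcsin(1/m)\le\pi/(2m)$ in absolute value. Every product of $m$ such factors has positive real part, so $A(z)\ne0$.

(ii) Newton's formula gives $A(z)=\sum_j\Delta^ja_0\binom zj(m)_j/(n)_j$, where the forward differences satisfy $|\Delta^ja_0|\le2^j$. If $|z|\le\kappa n/(8m)$, then
$$
|A(z)-A(0)|\le\sum_{j\ge1}\binom{|z|+j-1}{j}\Big(\frac{2m}n\Big)^j=\Big(1-\frac{2m}n\Big)^{-|z|}-1\le e^{\kappa/2}-1<\kappa .
$$
So $A(z)\ne0$. The endpoint $n$ is symmetric. ∎

**Proof of Theorem 1.** Let $\epsilon=\operatorname{err}(\tilde\pi)$ and $h=\lfloor n/4\rfloor$. Since $n\ge8$, we have $h\ge n/6$. Choose $2h$ consecutive integers in $[n/4,3n/4]$, let $W$ be the first $h$ of them, and define
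$$
\Lambda F=\frac1h\sum_{s\in W}\big(F(s+h)-F(s)\big).
$$

Fix $x\ne x_0$, and let $z$ be a root of $Q_j(\mathbf x(\cdot))$. Then
$$
\left|\log\frac{|s+h-z|}{|s-z|}\right|\le\log\Big(1+\frac h{|s-z|}\Big)+\log\Big(1+\frac h{|s+h-z|}\Big).
$$
By Lemma 8(i), the $i$-th closest to $z$ of the $2h$ integers is at distance at least $\max\{1,(i-1)/2\}\ge i/3$. Hence
$$
\big|\Lambda\log|\cdot-z|\big|\le\frac1h\sum_{i=1}^{2h}\log\Big(1+\frac{3h}i\Big)=\frac1h\log\binom{5h}{2h}<4 .
$$
Summing over roots and using (3), we get
$$
\Lambda\log\tilde\pi_{\mathbf x(\cdot)}(\theta)=\langle4\Psi(\theta),g(x)\rangle+\text{a term free of }\theta,\qquad\|g(x)\|_\infty\le1 .
$$

Up to a term free of $\theta$, the quantity $\Lambda\log\pi_{\mathbf x(\cdot)}(\theta)$ equals $(ch/n)(\ell_x-\ell_{x_0})(\theta)$. It differs from $\Lambda\log\tilde\pi_{\mathbf x(\cdot)}(\theta)$ by at most $2\epsilon$. Any function of $\theta$ bounded by $2\epsilon$ can be written $\langle2\epsilon\,\mathbf e_\theta,g'\rangle$ with $\|g'\|_\infty\le1$, where $(\mathbf e_\theta)$ is the standard basis of $\mathbb R^\Theta$. So (2) holds with $\phi=\ell_{x_0}$ and
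$$
\Phi(\theta)=\frac n{ch}\big(4\Psi(\theta),\,2\epsilon\,\mathbf e_\theta\big).
$$
This map does not depend on $x$, and $\operatorname{Lip}(\Phi)\le(6/c)(8m+4\epsilon)$. Thus $c\Gamma\le48m+24\epsilon$. ∎

**Proof of Theorem 2.** Take (2) with $\operatorname{Lip}(\Phi)\le\Gamma+1/c$. Write each coordinate of $\Phi$ as a constant plus a positive combination of the indicators of its upper level sets. Collect the terms belonging to each set $S\subseteq\Theta$, and let $w_S$ be their total weight. Then
$$
\sum_Sw_S|1_S(\theta)-1_S(\theta')|=\|\Phi(\theta)-\Phi(\theta')\|_1,
$$
and the coefficient of $1_S$ in $\ell_x$ lies in $[-w_S,w_S]$. After changing $\phi$ and $\beta$, we have
$$
\ell_x(\theta)=\sum_S1_S(\theta)g_S(x)+\phi(\theta)+\beta(x),\qquad0\le g_S\le2w_S .
$$

Let $\eta=\epsilon2^{-|\Theta|-1}$, $D_S=\lceil4cw_S+\log(1/\eta)\rceil$ and $E_S=\sum_{i\le D_S}(cP(g_S))^i/i!$. A Poisson variable with mean $\lambda$ exceeds $D$ with probability at most $e^{2\lambda-D}$. Hence $E_Se^{-cP(g_S)}\in[1-\eta,1]$, and
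$$
\tilde\pi_{\mathbf x}(\theta)\propto e^{c\phi(\theta)}\prod_{S\ni\theta}E_S
$$
has error at most $\epsilon$.

Use a symmetric proposal on $G$, and accept with mean probability
$$
\delta\,e^{c\phi(\theta')}\prod_{S\ni\theta',\,S\not\ni\theta}E_S .
$$
This satisfies detailed balance for $\tilde\pi_{\mathbf x}$. It is a polynomial in $P$ with nonnegative coefficients and degree at most $4c\Gamma+4+2^{|\Theta|}(1+\log(1/\eta))$. That many independent draws from $P$ give a nonnegative unbiased estimate of it. For a small enough constant $\delta$ the estimate is at most 1, so it is a valid acceptance probability. ∎

## Appendix B. The efficient reversible chain

We now prove Theorem 3.

**Power series.** Consider power series in free variables $(p_x)_{x\in\mathcal X}$,
$$
F(p)=\sum_{k\ge0}\ \sum_{y_1,\dots,y_k}f_k(y_1,\dots,y_k)\,p_{y_1}\cdots p_{y_k},
$$
with symmetric kernels $f_k$. Write $p(g)=\sum_xp_xg(x)$. Define $\|F\|_{(t)}=\sum_kt^k\|f_k\|_\infty$ and $\|F\|=\|F\|_{(1)}$. These norms are submultiplicative, and $\|e^{p(g)}\|_{(t)}\le e^{t\|g\|_\infty}$. Truncation at degree $D$ changes $F$ by at most $e^{-D}\|F\|_{(e)}$ in the norm $\|\cdot\|$.

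For a batch $Y_1,\dots,Y_m$ drawn independently from $P$, put
$$
\widehat F=\sum_{k\le m}f_k(Y_1,\dots,Y_k).
$$
This is linear in $F$, and both $|\widehat F|$ and $|F(P)|$ are at most $\|F\|$. If $F$ is a polynomial of degree at most $m$, then $\mathbb E\widehat F=F(P)$.

**The stationary distribution.** Let
$$
\eta=\frac{\epsilon e^{-c}}{16J\operatorname{diam}(G)},\qquad D=\lceil4cw+\log(1/\eta)\rceil,
$$
and let $E_j$ be the truncation of $e^{cp(g_j)}$ at degree $D$. Then
$$
\|E_je^{-cp(g_j)}-1\|\le e^{cw+ecw-D}\le\eta . \tag{5}
$$
In particular $E_j(P)>0$. Define $\tilde\pi_{\mathbf x}(\theta)\propto\prod_jE_j(P)^{k_j(\theta)}$. Along an edge, $\log(\tilde\pi_{\mathbf x}/\pi_{\mathbf x})$ changes by at most $2J\eta$. Its oscillation, and hence the error, is at most $\epsilon$.

**The Poisson test.** Fix $\theta\sim\theta'$. Put $\lambda=2c^2$ and
$$
h(x)=\frac c2\big(1+\ell_x(\theta')-\ell_x(\theta)\big),\qquad h'=c-h .
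$$
Both functions take values in $[0,c]$, and reversing the edge exchanges them. Let $M$ be the series with kernels
$$
\frac{e^{-\lambda-c}}{k!}\min\Big\{\prod_{i\le k}(\lambda+h(y_i)),\ \prod_{i\le k}(\lambda+h'(y_i))\Big\},
$$
and let $\alpha=e^{p(h)}M$. Comparing coefficients, the $k$-th kernel of $\alpha$ lies between $e^{-\lambda-c}\lambda^k/k!$ and $e^{-\lambda-c}(\lambda+c)^k/k!$. With Markov's inequality for a Poisson variable, this gives
$$
\|\alpha\|\le1,\qquad\|\alpha\|_{(e)}\le e^{2(\lambda+c)},\qquad\tfrac12e^{-c}\le\widehat\alpha\le1\ \text{ if }m\ge2\lambda . \tag{6}
$$

Let $\xi$ be a Poisson process with intensity $(\lambda+h')P$. Let $L$ be the likelihood ratio at $\xi$ of the Poisson process with intensity $(\lambda+h)P$. Expanding over the number of points gives
$$
\alpha(P)=\mathbb E\min\Big\{1,\prod_{y\in\xi}\frac{\lambda+h(y)}{\lambda+h'(y)}\Big\}=\mathbb E\min\Big\{1,\frac{\pi_{\mathbf x}(\theta')}{\pi_{\mathbf x}(\theta)}L\Big\}.
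$$
This is the acceptance probability of the test in [18]. We have $\mathbb EL=1$ and
$$
\mathbb EL^2=\exp P\Big(\frac{(h-h')^2}{\lambda+h'}\Big)\le e^{1/2}.
$$
So $\mathbb E\min\{1,L\}=1-\frac12\mathbb E|L-1|\ge\frac12$, and
$$
\alpha(P)\ge\tfrac12\min\{1,\pi_{\mathbf x}(\theta')/\pi_{\mathbf x}(\theta)\}. \tag{7}
$$

**Truncation that keeps detailed balance.** Let $\delta_j=k_j(\theta')-k_j(\theta)$, with positive and negative parts $\delta_j^\pm$. Put
$$
B=\prod_jE_j^{\delta_j^+},\quad B'=\prod_jE_j^{\delta_j^-},\quad u=c\sum_j\delta_j^+g_j,\quad u'=c\sum_j\delta_j^-g_j .
$$
Since $u-u'=h-h'$, the series $R=\alpha e^{-p(u)}=Me^{p(h-u)}$ is unchanged when the edge is reversed. Let $R_0$ be its truncation at degree $D'=\lceil4cJw+2\lambda+3c+3\rceil$. Set
$$
F=\tfrac12BR_0,\qquad m=JD+D' .
$$
Then $\deg F\le m$, $m\ge2\lambda$, and $m$ has the order stated in the theorem. The chain accepts the proposal $\theta\to\theta'$ with probability $\widehat F$.

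To check that this is a probability, write
$$
BR_0-\alpha=\alpha\big(Be^{-p(u)}-1\big)-B(R-R_0).
$$
By (5) and (6), the first term has norm at most $(1+\eta)^J-1\le e^{-c}/8$. The second has norm at most
$$
e^{cJw}\,e^{-D'}\,e^{2(\lambda+c)+ecJw}\le e^{-c}/8 .
$$
Hence $\|2F-\alpha\|\le e^{-c}/4$, and (6) gives $0<\widehat F<1$ for every batch.

The forward and reverse mean acceptance probabilities are $\frac12B(P)R_0(P)$ and $\frac12B'(P)R_0(P)$. Their ratio is exactly $\tilde\pi_{\mathbf x}(\theta')/\tilde\pi_{\mathbf x}(\theta)$, so the chain is reversible. Finally, the minimum in (7) is at least $e^{-c}$, so
$$
F(P)\ge\tfrac12\big(\alpha(P)-e^{-c}/4\big)\ge\tfrac18\min\{1,\pi_{\mathbf x}(\theta')/\pi_{\mathbf x}(\theta)\}.\qquad∎
$$

## Appendix C. Applications

### Grids

**Proof of Theorem 4(a).** We use hierarchical piecewise linear interpolation, in the spirit of the multiscale embeddings of the earthmover distance [3]. Let $L=\lceil\log_2N\rceil$. Extend $f=\ell_x-\ell_x(0)$ to $\{0,\dots,2^L\}^d$ by clamping coordinates, which keeps it 1-Lipschitz. For $0\le i\le L$ and $u\in\{0,\dots,2^i-1\}$, define
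$$
z_i(\theta,u)=2^i\Big\lfloor\frac{\theta+u\mathbf 1}{2^i}\Big\rfloor,\qquad\Pi_if(\theta)=2^{-i}\sum_uf(z_i(\theta,u)),
$$
with the floor taken coordinatewise. Put $\Pi_{L+1}=0$.

For $i<L$ and $0\le u'<2^{i+1}$, we have
$$
z_{i+1}(z_i(\theta,u),u')=z_{i+1}\big(\theta,\,u+2^i\lfloor u'/2^i\rfloor\big),
$$
so $\Pi_i\Pi_{i+1}=\Pi_{i+1}$. Since $\Pi_0$ is the identity, telescoping gives
$$
f(\theta)=\sum_{i=0}^L\Pi_i(f-\Pi_{i+1}f)(\theta)=\sum_{i,z}k_{i,z}(\theta)\,g_{i,z}(x).
$$
Here $z$ ranges over grid points in $2^i\mathbb Z^d$, and
$$
k_{i,z}(\theta)=\#\{u:z_i(\theta,u)=z\},\qquad g_{i,z}(x)=2^{-i}(f-\Pi_{i+1}f)(z).
$$

For $i<L$, each coordinate of $z_{i+1}(z,u')$ is within $2^i$ of that of $z$, so $|g_{i,z}|\le d$. The same bound holds for $i=L$ because $f(0)=0$. A unit change in one coordinate of $\theta$ changes $z_i(\theta,u)$ for exactly one $u$ at each level. So Assumption 2 holds with $w=d$ and $J=2(L+1)$.

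Theorem 3 now gives
$$
m\le C\big(c^2+cd\log N+\log N\log(dN/\epsilon)\big).
$$
This is at most $Cm_*$, because $\log(dN/\epsilon)\le2cd$. ∎

**Proof of Theorem 4(b).** If $m>n/8$ there is nothing to prove. Otherwise Theorem 1 gives $c\Gamma\le72m$, and [5] gives $\Gamma\ge d\log N/C$.

It remains to show $m\ge c^2/C$ for efficient chains, and we may assume $c\ge24$. This is a version of the two-state argument in [18]. Take an edge and an observation $x$ with $x(\theta')-x(\theta)=1$. Let $A(s)$ be the probability of accepting $\theta\to\theta'$ when the data are $s$ copies of $x$ and $n-s$ copies of $-x$.

At $s_1=\lceil n/2\rceil$, efficiency gives $A(s_1)\ge1/8$. At $s_0=\lfloor n/2-3n/c\rfloor$, detailed balance and the error bound give $A(s_0)\le e^{-6+2}<1/16$. Both points lie in $[n/4,3n/4]$, and $s_1-s_0\le5n/c$.

Let $H$ be the number of copies of $x$ in the batch. It is hypergeometric, with mean $sm/n$ and variance at most $m/4$. For $s_0\le s<s_1$,
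$$
\frac{\Pr_{s+1}(H)}{\Pr_s(H)}-1=\frac{(n+1)H-(s+1)m}{(s+1-H)(n-s)} .
$$
The denominator is at least $n^2/32$. The numerator has mean absolute value at most $(n+1)\sqrt m/2+m$. Hence $|A(s+1)-A(s)|\le C\sqrt m/n$, and summing over $s$ gives $1/16\le C\sqrt m/c$. ∎

### An inequality on the hypercube

Let $\omega$ be the uniform distribution on $\{\pm1\}^d$. For a nonempty set $S$, let $v=\omega(S)$ and $L=\log(1/v)$. Let $b(S)$ be the fraction of edges with exactly one end in $S$, and let $W_k(S)=\sum_{|B|=k}\omega(1_S\chi_B)^2$.

We use two standard results [13]. The edge-isoperimetric inequality gives $b(S)\ge vL/d$. Hypercontractivity gives $\sum_kt^kW_k(S)\le v^{2/(1+t)}\le v^2e^{2tL}$ for $t\in[0,1]$. Take $t=k/(2L)$ when $k\le2L$, and use $W_k\le v$ otherwise. This yields
$$
W_k(S)\le v^2\max\{2eL/k,\,2\}^k . \tag{8}
$$
The method of testing an embedding against random signed measures follows [5, 7].

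**Lemma 9.** Let $\nu$ be a random signed measure of total mass zero such that, for every $S$,
$$
\mathbb E|\nu(S)|\le2\omega(S),\qquad\mathbb E\,\nu(S)^2\le\sum_{2\le k\le d/8}(2k/d)^kW_k(S).
$$
Then $\mathbb E\|\nu(\Phi)\|_1\le C\operatorname{Lip}(\Phi)$ for every $\Phi$.

*Proof.* We first show that $\mathbb E|\nu(S)|\le Cb(S)$. By taking complements, assume $v\le1/2$. If $L\ge d/(8e)$, the first hypothesis suffices. Otherwise (8) gives
$$
\mathbb E\,\nu(S)^2\le v^2\sum_{2\le k\le d/8}\Big[\Big(\frac{4eL}d\Big)^k+\Big(\frac{4k}d\Big)^k\Big]\le C\Big(\frac{vL}d\Big)^2\le Cb(S)^2,
$$
because both bases are at most $1/2$ and $L\ge\log2$.

For each coordinate $\Phi_j$, it follows that $\mathbb E|\nu(\Phi_j)|\le C\int b(\{\Phi_j>t\})\,dt$. The integral is the average of $|\Phi_j(\theta)-\Phi_j(\theta')|$ over edges. Summing over $j$ proves the lemma. ∎

Suppose $x$ is a random observation and $\nu_x$ satisfies Lemma 9 with $\mathbb E\nu_x=0$. Integrating (2) against $\nu_x$ and taking expectations gives
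$$
|\mathbb E\,\nu_x(\ell_x)|\le C\Gamma . \tag{9}
$$

### Logistic regression

**Proof of Proposition 5.** Let $x$ be uniform, $Z=\langle\theta,x\rangle/\sqrt d$ and $\nu_x=(Z^2-1)\omega$. Since
$$
Z^2-1=\frac2d\sum_{i<j}x_ix_j\theta_i\theta_j,
$$
we have $\mathbb E\nu_x=0$, $\mathbb E\,\nu_x(S)^2=4W_2(S)/d^2$ and $\mathbb E|\nu_x(S)|\le\sqrt2\,\omega(S)$. Also $\ell_x=\sqrt d\,(Z-|Z|)/4+O(1)$. The central limit theorem, with convergence of moments, gives
$$
\nu_x(\ell_x)=-\big(\sqrt{2/\pi}+o(1)\big)\sqrt d/4 .
$$
By (9), $\Gamma\ge\sqrt d/C$.

For the upper bound, write $\ell_x(\theta)=\varphi(\langle\theta,x\rangle)$ with $\varphi$ 1-Lipschitz. For a set $B$ of size $s$, put $f_B=\varphi\big(\frac ds\sum_{i\in B}\theta_ix_i\big)$. For $s>1$, let $g_B$ be $f_B$ minus the average of $f_{B'}$ over subsets $B'\subset B$ of size $\lceil s/2\rceil$. For $s=1$, let $g_B=f_B-\varphi(0)$. The variance bound for a sample mean gives $|g_B|\le d\sqrt{2/s}$, and $g_B$ depends on $\theta$ only through its restriction $\theta_B$.

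Let $s$ run through $d,\lceil d/2\rceil,\dots,1$. Telescoping gives
$$
\ell_x=\varphi(0)+\sum_s\binom ds^{-1}\sum_{|B|=s}g_B .
$$
So (2) holds with the features $\binom ds^{-1}d\sqrt{2/s}\,1\{\theta_B=\sigma\}$, for $\sigma\in\{\pm1\}^B$. A given coordinate lies in a fraction $s/d$ of the sets of size $s$. Hence $\operatorname{Lip}(\Phi)\le\sum_s2\sqrt{2s}\le C\sqrt d$. ∎

### The parity model

**Proof of Theorem 6(a).** The full-data Gibbs sampler picks a uniform coordinate $i$ and sets it to $\pm1$ with probability $\frac12\pm\frac12\tanh(cP(\partial_i)/2)$. Here $\partial_i(x)\in[-1,1]$ is the change in $\ell_x$ as $\theta_i$ goes from $-1$ to $1$.

Flipping another coordinate $j$ changes $\partial_i(x)$ by at most 2, and only if $i$ and $j$ share a block of $x$. The resulting changes in the update probabilities sum over $i$ to at most $c(r-1)/2\le1/2$. By path coupling [9], the total variation distance to $\pi_{\mathbf x}$ after $t$ steps is at most $de^{-t/(2d)}$. Also $\min_\theta\pi_{\mathbf x}(\theta)\ge2^{-d}e^{-cK}\ge e^{-d}$. So after $t_0=\lceil2d(d+\log(20d/\epsilon))\rceil$ steps, the law from any start is within relative error $\epsilon/20$ of $\pi_{\mathbf x}$ at every point.

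We estimate the update rule term by term, as in [2]. Write $\tanh z=\sum_kb_kz^k$, so that $\sum_k|b_k|z^k=\tan z$. Replace $\tanh(cP(\partial_i)/2)$ by
$$
\sum_{k\le m}b_k\prod_{l\le k}\frac{c\,\partial_i(Y_l)}2,
$$
where the $Y_l$ are independent draws from $P$. This has absolute value at most $\tan(1/2)<1$, and its bias is at most $2^{-m}\tan1$. The exact update probabilities exceed $1/4$, so every entry of the transition matrix changes by a relative amount at most $2^{2-m}$.

Take $2^m\ge Ct_0/\epsilon$, which allows $m=O(\log(d/\epsilon))$. For all $t\le t_0$, the two $t$-step matrices then agree to relative error $\epsilon/20$. The new stationary distribution is an average of the rows of the new $t_0$-step matrix. It is therefore within a factor $(1\pm\epsilon/20)^2$ of $\pi_{\mathbf x}$. The same comparison at $t=\lceil2d\log(20d)\rceil$ gives the mixing time. ∎

For the remaining parts we may assume $m\le d/8$, since the lower bounds are trivial otherwise. Assumption 1 then holds. Let $x_0$ be the empty observation. Let $x$ consist of $K$ uniformly random disjoint blocks with independent uniform signs. For $\tau\in[0,1]$, put
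$$
\pi^\tau_x=\omega\prod_B(1+\tau y_B\chi_B),\qquad\nu^\tau_x=\pi^\tau_x-\omega .
$$
The tempered posterior of $\mathbf x(s)$ is $\pi_x^\tau$ with $\tau=\tanh(cs/(2n))$.

Since $\mathbb E\pi_x^\tau=\omega$, we have $\mathbb E\nu_x^\tau=0$ and $\mathbb E|\nu_x^\tau(S)|\le2\omega(S)$. Averaging over the signs and then the blocks gives
$$
\mathbb E\,\nu_x^\tau(S)^2=\sum_{j=1}^K\tau^{2j}\binom Kj\binom d{rj}^{-1}W_{rj}(S).
$$
With $k=rj\in[2,d/8]$, we have $\binom Kj\le2^k$ and $\binom dk\ge(d/k)^k$. So Lemma 9 applies to $\nu_x^\tau$.

**Proof of Theorem 6(b).** We have $\nu_x^1(\ell_x)=K/2$, so (9) gives $\Gamma\ge K/C$. Theorem 1 then gives $m\ge cK/C\asymp d/\log^2d$. For the upper bound, apply Theorem 3 with $k_z(\theta)=1\{\theta=z\}$, $g_z(x)=\ell_x(z)$, $J=2$ and $w=K$. ∎

**Proof of Theorem 6(c).** Let $\delta=32/(c\sqrt K)$, $s=\lceil n/2\rceil$ and $s'=s+\lceil\delta n\rceil$. For large $d$, both counts lie in $[n/4,3n/4]$ and $s'-s\le2\delta n$. Write $\pi,\pi'$ for the two tempered posteriors and $\tilde\pi,\tilde\pi'$ for their approximations.

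The statistic $\sum_By_B\chi_B$ has variance at most $K$ under both $\pi$ and $\pi'$. Its two means differ by at least $Kc\delta/4=8\sqrt K$. By Chebyshev's inequality, $\pi$ and $\pi'$ are at total variation distance at least $7/8$. By Pinsker's inequality, each approximation is within $1/8$ of its target. A second use of Pinsker's inequality shows that $D_{KL}(\pi'\|\tilde\pi)$ and $D_{KL}(\pi\|\tilde\pi')$ are at least $9/8$. Therefore
$$
(\pi'-\pi)\Big(\log\frac{\tilde\pi'}{\tilde\pi}\Big)=D_{KL}(\pi'\|\tilde\pi)+D_{KL}(\pi\|\tilde\pi')-D_{KL}(\pi'\|\tilde\pi')-D_{KL}(\pi\|\tilde\pi)\ge2 .
$$

By Lemma 8(i), each root $z$ of a restricted $Q_j$ satisfies $\big|\log|s'-z|-\log|s-z|\big|\le16m\delta$. By (3), the left side above is at most $16m\delta\,\|(\pi'-\pi)(\Psi)\|_1$. Average over $x$ and apply Lemma 9 to $\pi-\omega$ and $\pi'-\omega$. This gives $2\le Cm^2\delta$. The claim follows, since $1/\delta\asymp\sqrt d/\log^{3/2}d$. ∎

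**Proof of Theorem 6(d).** Now the $A_{\theta\theta'}$ are transition probabilities, so Lemma 8(ii) applies with $\kappa=d^{-2}$. Each root satisfies
$$
\big|\log|n-z|-\log|z|\big|\le\log(1+8md^2)\le C\log d .
$$
Take $\mathbf x=\mathbf x(n)$ and $\tau=\tanh(c/2)$. By (3), up to a term free of $\theta$,
$$
\log\tilde\pi_{\mathbf x}=\log\tilde\pi_{\mathbf x(0)}+\langle\Psi,g(x)\rangle,\qquad\|g(x)\|_\infty\le C\log d .
$$
The dataset $\mathbf x(0)$ does not depend on $x$, and $\mathbb E\nu_x^\tau=0$. Lemma 9 therefore gives $\mathbb E\,\nu_x^\tau(\log\tilde\pi_{\mathbf x})\le Cm\log d$. On the other hand,
$$
\nu_x^\tau(\log\tilde\pi_{\mathbf x})=D_{KL}(\pi_{\mathbf x}\|\omega)-D_{KL}(\pi_{\mathbf x}\|\tilde\pi_{\mathbf x})+D_{KL}(\omega\|\tilde\pi_{\mathbf x}).
$$
The last term is nonnegative. By Pinsker's inequality for each block, the first is at least $K\tau^2/2\asymp d/\log^3d$. Taking expectations and rearranging proves the claim. ∎
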